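# DOA and power estimation with an order-optimal bias exponent for separated Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to constants in the exponent, how small the bias of direction-of-arrival (DOA) and power estimates can be made. We consider a fixed uniform linear array of $L$ sensors and $K<L$ uncorrelated Gaussian sources in white Gaussian noise. The directions lie in a known compact set with nonempty interior that excludes coincident and endfire sources. Estimators must have a bounded normalized second moment.

With $T$ snapshots and per-source SNR of order $\rho$, the least worst-case bias is $\exp(-\Theta(T\min\{\rho^2,\sqrt\rho\}))$. This holds when $T\ge 8L$ and the exponent exceeds a constant multiple of $\log T$. One explicit estimator attains this rate at all SNRs. A modification of it also attains the Cramér–Rao lower bound asymptotically on any prescribed compact parameter set. If the noise power is known, $\sqrt\rho$ is replaced by $\rho$ (for powers, when $K\ge2$).

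For the power of one source, with $L\ge3$, unknown noise power and a polynomially growing second moment allowed, we find the exact constant. The optimal exponent is asymptotic to $2T\sqrt{L(L-1)\rho}$ as first $\rho$ and then $T$ tend to infinity.

*Keywords:* DOA and power estimation; Bias; Lower bound; Second-order statistics; Analytic continuation

## 1. Introduction

Estimates of source directions and powers are often averaged over many data blocks. Averaging reduces their variance but leaves their bias. Unbiasedness is also the hypothesis behind the Cramér–Rao lower bound (CRLB), the usual benchmark in array processing [2].

Tian, Sun and Zhao [1] traced the bias of sparse power estimates to the $\ell_1$ penalty and replaced it by a truncated penalty. On the basis of simulations, they described the resulting power estimates as almost unbiased. They also observed that the DOA bias fades once the sources are well separated. These findings raise the question of how nearly unbiased any method can be.

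Several lines of work bear on this question. The leading bias term of MUSIC is derived in [3]. Taylor corrections [4] reduce the bias of smooth functionals to any fixed power of $1/T$. Koltchinskii [5] combines high-order bias reduction with efficiency for functionals of a Gaussian covariance.

In the other direction, unbiased estimators are known not to exist in singular problems [6], or when the estimate must stay in a compact parameter set [7]. The consequences of non-existence for Barankin-type bounds are discussed in [8]. Derumigny and Schmidt-Hieber [9] bound the bias–variance trade-off through divergences between finitely many distributions. To our knowledge, no earlier work gives matching bounds on the bias of DOA or power estimates.

In this paper, we give such bounds in both the number of snapshots and the SNR, for separated Gaussian sources and a fixed array. The dependence on the SNR is the main point. At high SNR the best bias exponent has order $T\sqrt\rho$ when the noise power is unknown, and order $T\rho$ when it is known. By comparison, a DOA estimator confined to the admissible range of angles cannot exceed order $T\log\rho$.

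Some of our tools are borrowed. Unbiased estimation by Laplace inversion is classical [10]. Complex-analytic interpolation was applied to bias–variance problems in [11]. Our exact converse follows the pattern of Hardy's uncertainty principle [12], and our estimator starts from Pisarenko's nulling vector [13].

Section 2 sets up the model and the criterion. Section 3 states the bounds and constructs the estimator, and Section 4 concludes. The proofs are in the appendices.

## 2. Background

### 2.1. Signal model

We use the half-wavelength array of [1] and assume in addition that the sources are Gaussian. The snapshots $\mathbf y(1),\dots,\mathbf y(T)$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors, with

$$\mathbf R=\sum_{k=1}^K P_k\,\mathbf a(\theta_k)\mathbf a(\theta_k)^{\rm H}+\sigma^2\mathbf I,\qquad \mathbf a(\theta)=\big[e^{j\pi l\sin\theta}\big]_{l=0}^{L-1}. \tag{1}$$

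Here $1\le K\le L-1$, $P_k>0$ and $\sigma^2>0$. The direction vector $\boldsymbol\theta$ lies in a known compact set $D$ with nonempty interior, contained in $\{-\pi/2<\theta_1<\dots<\theta_K<\pi/2\}$. For example, $D$ may consist of all configurations separated from each other and from endfire by a fixed angle. In the known-noise model we fix $\sigma^2=1$.

Write $\hat{\mathbf R}$ for the sample covariance, $r_0=\operatorname{tr}\mathbf R/L$ for the sensor output power, and $n=L-1$. Unless stated otherwise, positive constants $c,C$ depend only on $L,K,D$ and may change from line to line.

### 2.2. Nearly unbiased estimation as an extremal problem

The target $\phi$ is a direction $\theta_k$ or a power $P_k$. Put $d=0$ for a direction and $d=1$ for a power. Let $\mathcal G(V)$ be the set of real estimators $g$ satisfying

$$E g^2\le V r_0^{2d}\quad\text{at every parameter point.}$$

Up to the value of $V$, this says that the normalized mean square error is bounded. We measure bias on a 3 dB window of SNRs:

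$$b(g,\rho)=\sup\left\{\frac{|Eg-\phi|}{r_0^d}:\ \boldsymbol\theta\in D,\ \ \rho\le \frac{P_l}{\sigma^2}\le2\rho\ \text{ for all } l\right\}.$$

Set $\gamma=1/2$ if the noise power is unknown and $\gamma=1$ if it is known, and define

$$h(\rho)=\min\{\rho^2,\rho^\gamma\}.$$

We exclude power estimation with $K=1$ and known noise, where $\operatorname{tr}\hat{\mathbf R}/L-1$ is exactly unbiased.

### 2.3. Brief review of the analytic tools

Let $\operatorname{Re}\mathbf R=(\mathbf R+\mathbf R^{\rm H})/2$ and $\mathcal A=\{\mathbf R\in\mathbb C^{L\times L}:\operatorname{Re}\mathbf R\succ0\}$. For $\mathbf R\in\mathcal A$, let $\alpha(\mathbf R)$ be the least angle such that the numerical range lies in $|\arg z|\le\alpha$. Let $J(\mathbf R)=|\det\mathbf R|/\det\operatorname{Re}\mathbf R$.

Every $\mathbf R\in\mathcal A$ has the form $\mathbf C^{1/2}(\mathbf I+j\mathbf X)^{-1}\mathbf C^{1/2}$ with $\mathbf C\succ0$ and $\mathbf X$ Hermitian. In this form $\tan\alpha=\|\mathbf X\|$, and

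$$J=\det(\mathbf I+\mathbf X^2)^{1/2}\ge\sec\alpha\ge e^{\alpha^2/2}. \tag{2}$$

We use three standard facts.

1. *Two-constants theorem* [14]. Let $u$ be holomorphic on a disc or half-plane, with $|u|\le M$ there and $|u|\le\epsilon\le M$ on a segment. Then $|u|\le M^{1-\omega}\epsilon^\omega$, where $\omega$ is the harmonic measure of the segment in the slit domain.
2. *Phragmén–Lindelöf principle* [14]. A holomorphic function on a closed sector of opening $\pi/s$, with growth of order less than $s$, is bounded by its supremum on the boundary.
3. *Square roots* [15]. If $\operatorname{Re}\mathbf R\succeq0$, the numerical range of $\mathbf R^{1/2}$ lies in $|\arg z|\le\pi/4$. Applying this to $e^{\pm j(\pi/2-\alpha)}\mathbf R$ gives $\alpha(\mathbf R^{1/2})\le\alpha(\mathbf R)/2$.

## 3. Optimal bias of DOA and power estimation

We first bound the bias of every estimator from below. We then build an estimator that meets the bound.

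### 3.1. Theory on the unavoidable bias

**Theorem 1.** *In the setting of Section 2, for all $T\ge1$, $V\ge2$, $\rho>0$ and $g\in\mathcal G(V)$,*

$$\log\frac1{b(g,\rho)}\le C\Big[T\,h(\rho)+(1+\rho^\gamma)\log V+\log(2+1/\rho)\Big].$$

**Proof.** See Appendix A.

Remarks on Theorem 1: (i) The bound holds on every SNR window, even for an estimator designed for that window. (ii) The variance enters only through $\log V$. For $\rho\ge1$, allowing $V=e^{T}$ does not change the order of the exponent. (iii) The obstruction lies at the white-noise point, where some bias is forced. Analyticity limits how fast that bias can decay as the SNR rises.

### 3.2. Construction of a holomorphic surrogate

The first lemma turns a holomorphic function of moderate growth into an estimator with exactly that mean.

**Lemma 1.** *Let $F$ be holomorphic on $\mathcal A$, with $|F(\mathbf R)|\le A\|\mathbf R\|^dJ(\mathbf R)^m$ and $0\le m\le T-2L$. Integrating over Hermitian $\mathbf X$, define*

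$$g_F=\int F\big(\hat{\mathbf R}^{1/2}(\mathbf I+j\mathbf X)^{-1}\hat{\mathbf R}^{1/2}\big)\,w_T(\mathbf X)\,d\mathbf X,\qquad w_T(\mathbf X)=\frac{e^{jT\operatorname{tr}\mathbf X}}{z_T\det(\mathbf I+j\mathbf X)^{T}}, \tag{3}$$

*where $z_T$ makes $\int w_T=1$. Then $E g_F=F(\mathbf R)$ for every covariance $\mathbf R\succ0$, and*

$$|g_F|\le CA\Big(\frac{T}{T-m}\Big)^{L^2/2}\|\hat{\mathbf R}\|^d.$$

It remains to find a function $F$ that is very close to $\phi$ on the model. For $\mathbf x\in\mathbb C^K$ put $\mathbf u(\mathbf x)=[\mathbf x^{\rm T},1]^{\rm T}$. Define $\mathbf x(\boldsymbol\theta)$ by

$$\zeta^K+\sum_{l=0}^{K-1}x_l\zeta^l=\prod_{k=1}^K\big(\zeta-e^{-j\pi\sin\theta_k}\big).$$

Then $\mathbf u(\mathbf x(\boldsymbol\theta))$ nulls all sources on the first $K+1$ sensors.

Let $f$ be real analytic near $D$. Simple roots depend holomorphically on the coefficients. Hence there is a holomorphic $\tilde f$ on a neighborhood of $\mathbf x(D)$ with $\tilde f(\mathbf x(\boldsymbol\theta))=f(\boldsymbol\theta)$. Choose a smooth cutoff $\chi$ with compact support in that neighborhood, equal to 1 within some distance $2\delta$ of $\mathbf x(D)$.

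For a $(K+1)\times(K+1)$ matrix $\mathbf N$ with leading $K\times K$ block $\mathbf N_{11}$, define the entire function

$$\Psi_f(\mathbf N)=\frac{\det\mathbf N_{11}}{\pi^K}\int_{\mathbb C^K}\chi(\mathbf x)\tilde f(\mathbf x)\,e^{-\mathbf u(\mathbf x)^{\rm H}\mathbf N\mathbf u(\mathbf x)}\,d\mathbf x. \tag{4}$$

**Lemma 2.** *The following hold, with constants that also depend on $f$.*

*(i) If $\operatorname{Re}\mathbf N\succeq-t\mathbf I$ with $t\ge0$, then $|\Psi_f(\mathbf N)|\le Ce^{Ct}$.*

*(ii) Let $\mathbf N\succeq0$ have the null vector $\mathbf u(\mathbf x_0)$, with $\mathbf x_0$ within $\delta$ of $\mathbf x(D)$. If its other eigenvalues are at least $\Lambda>0$, then $|\Psi_f(\mathbf N)-\tilde f(\mathbf x_0)|\le Ce^{-c\Lambda}$.*

Both lemmas are proved in Appendix B.

### 3.3. The proposed estimator

Put $\tau=\varepsilon T$, where $\varepsilon>0$ is a small constant. For $|\operatorname{Im}\zeta|<\pi/2$ define the soft step

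$$\eta(\zeta)=\frac1{Z(\tau)}\int_0^\infty e^{-2\tau(\cosh(\zeta+s)-1)}ds,\qquad Z(\tau)=\int_{\mathbb R}e^{-2\tau(\cosh s-1)}ds.$$

For $\mathbf R\in\mathcal A$, let $\mathbf R_1$ be its leading $(K+1)\times(K+1)$ block, with eigenvalues $\lambda_i$. Using principal branches, let $\mathbf W_i=\lambda_i^{-1/2}\mathbf R_1^{1/2}$ and

$$F_f(\mathbf R)=\sum_{i=1}^{K+1}\Big[\prod_{l\ne i}\eta\Big(\frac{\log\lambda_i-\log\lambda_l}{2}\Big)\Big]\Psi_f\big(\tau(\mathbf W_i+\mathbf W_i^{-1}-2\mathbf I)\big). \tag{5}$$

The product selects the noise eigenvalue, and $\Psi_f$ reads the directions from its eigenvector. When the noise power is known, we use instead

$$F_f(\mathbf R)=\Psi_f\big(\tau(\mathbf R_1+\mathbf R_1^{-1}-2\mathbf I)\big). \tag{6}$$

The matrices $\mathbf I$ and $\mathbf a(\theta_k)\mathbf a(\theta_k)^{\rm H}$ are linearly independent (Appendix C.2). Their dual basis gives real analytic matrices $\mathbf B_k(\boldsymbol\theta)$ with $P_k=\operatorname{tr}(\mathbf B_k(\boldsymbol\theta)\mathbf R)$ on the model. Table 1 summarizes the estimator.

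**Table 1.** The estimator.

| Step | Operation |
|---|---|
| 1 | For a direction, take $F=F_f$ with $f=\theta_k$. |
| 2 | For a power, take $F(\mathbf R)=\operatorname{tr}(F_{\mathbf B_k}(\mathbf R)\,\mathbf R)$, applying (5) or (6) to each entry of $\mathbf B_k$. |
| 3 | Output the real part of $g_F$ in (3). |

**Theorem 2.** *In the setting of Section 2, there is a constant $V_0$ such that, for every $T\ge8L$, the estimator $g$ of Table 1 belongs to $\mathcal G(V_0)$. At every parameter point it satisfies*

$$|Eg-\phi|\le Cr_0^d\exp\Big(-cT\,h\big(\min_lP_l/\sigma^2\big)\Big). \tag{7}$$

*Suppose also that the noise power is unknown and a compact set $\mathcal K$ of parameter points is prescribed. Then $g$ can be modified so that, in addition, $E(g-\phi)^2/\mathrm{CRLB}\to1$ as $T\to\infty$ at every point of $\mathcal K$. The constants then also depend on $\mathcal K$.*

**Proof.** See Appendix C.

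Theorems 1 and 2 combine as follows.

**Corollary.** *Fix $V\ge\max\{2,V_0\}$. If $T\ge8L$ and $Th(\rho)\ge C\log T$, then*

$$\inf_{g\in\mathcal G(V)}b(g,\rho)=\exp\big(-\Theta(Th(\rho))\big),$$

*with implied constants depending on $L,K,D,V$.*

Indeed, under these hypotheses the last two terms in Theorem 1 are $O(Th(\rho))$, and the prefactor in (7) is absorbed in the exponent.

### 3.4. The exact constant for one source

Define the high-SNR decay rate

$$\beta(g)=\liminf_{\rho\to\infty}\rho^{-1/2}\log\frac1{b(g,\rho)}.$$

**Theorem 3.** *Let $K=1$, $L\ge3$ and $\phi=P_1$, with unknown noise power. There is a constant $C_L$ such that, whenever $V_T\ge T^{C_L}$ and $\log V_T=o(T)$,*

$$\lim_{T\to\infty}\frac1T\sup_{g\in\mathcal G(V_T)}\beta(g)=2\sqrt{L(L-1)}.$$

**Proof.** See Appendix D.

The estimator attaining this constant differs from that of Table 1. We prove only a polynomial bound on its second moment.

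### 3.5. Discussions

#### 3.5.1. Meaning of "almost unbiased"

Under (1), no choice of penalty or tuning can make the method of [1] beat Theorem 1 while keeping its second moment bounded. This holds however well the sources are separated. Theorem 2 shows that the limit is attained in order. The quantity called mean error in [1] is a mean absolute error, and we do not claim that it can be exponentially small.

#### 3.5.2. Estimators confined to the field of view

The estimator of Table 1 must sometimes leave the admissible range. The following argument is a quantitative form of the one in [7].

Let $\theta^-$ and $\theta^+$ be the extreme values of $\theta_k$ on $D$, and suppose that $g\le\theta^+$ always. Take two models with all SNRs equal to $\rho$. The first, $\mathbf R$, has $\theta_k=\theta^+$ and noise power 1. The second, $\mathbf R'$, has $\theta_k=\theta^-$ and noise power $(1+KL\rho)^{-1}$.

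Since $\mathbf R'\preceq\mathbf I\preceq\mathbf R$, the likelihood ratio of $\mathbf R$ to $\mathbf R'$ is at least $(1+KL\rho)^{-2LT}$. Taking expectations of $\theta^+-g\ge0$ gives

$$b(g,\rho)\ge\tfrac12(\theta^+-\theta^-)(1+KL\rho)^{-2LT}.$$

With unknown noise power, such estimators therefore have exponent $O(T\log\rho)$ at high SNR.

#### 3.5.3. Limitations

The constants in Theorems 1 and 2 are not tracked in $L$ or in the source separation. The exact constant is obtained only for the power of one source. Formula (3) is an $L^2$-dimensional oscillatory integral. We make no claim about its computational cost, and we report no simulations.

## 4. Conclusion

For separated Gaussian sources, a fixed array and a bounded normalized second moment, we have found the order of the best bias exponent under the conditions of the Corollary. It is $T\rho^2$ at low SNR. At high SNR it is $T\sqrt\rho$ with unknown noise power and $T\rho$ with known noise power. In the unknown-noise model, the optimal order is compatible with asymptotic efficiency on prescribed compact sets. The exact constant for several sources remains open.

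## Appendix A. Proof of Theorem 1

### A.1. Curves through white noise

For $\boldsymbol\theta\in D$ and positive weights $\nu_l$ summing to 1, let

$$\mathbf G=L^{-1}\sum_l\nu_l\,\mathbf a(\theta_l)\mathbf a(\theta_l)^{\rm H}.$$

Then $0\preceq\mathbf G\preceq\mathbf I$ and $\operatorname{tr}\mathbf G=1$. For unknown noise, take $\nu_l=1/K$ and

$$\mathbf R(p)=(1+p)\mathbf G+(1+p/n)^{-1}(\mathbf I-\mathbf G). \tag{8}$$

For $p>0$ this is a model point, with

$$\sigma^2=(1+p/n)^{-1},\qquad KLP_l=1+p-\sigma^2,\qquad KLP_l/\sigma^2=(Lp+p^2)/n.$$

For known noise, take $\mathbf R(p)=\mathbf I+p\mathbf G$, with $\max\nu_l/\min\nu_l\le\sqrt2$.

In both cases, all SNRs lie in $[\rho,2\rho]$ for $p$ in an interval $[p_1,\sqrt2p_1]$. Here $p_1\asymp\rho$ for $\rho\le1$, and $p_1\asymp\rho^\gamma$ for $\rho\ge1$.

The data density $q_{\mathbf R}=\pi^{-LT}(\det\mathbf R)^{-T}e^{-T\operatorname{tr}(\mathbf R^{-1}\hat{\mathbf R})}$ extends holomorphically to $\mathcal A$. Define the continued bias

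$$e(p)=\int g\,q_{\mathbf R(p)}-\phi(p).$$

By Fatou's lemma, the second moment bound on $g$ also holds when all $P_l=0$.

### A.2. Growth bounds

Let $\operatorname{Re}p\ge-1/2$ and $x=|p+2|\ge3/2$. The matrix $\mathbf R(p)$ is normal, and its eigenvalues $\mu$ satisfy $\operatorname{Re}\mu\ge cx^{-2}$ and $|\mu|\le Cx$.

There is a model point $\mathbf R_*$ with $\mathbf R_*^{-1}\preceq\operatorname{Re}\mathbf R(p)^{-1}$ and $\|\mathbf R_*\|\le Cx^4$. For unknown noise, take $\mathbf R_*=Cx^4\mathbf R(1)$. For known noise, take $\mathbf R_*=\mathbf I+(1+2|p|+2|p|^2)\mathbf G$; the inequality is checked on each eigenvalue of $\mathbf G$.

It follows that $|q_{\mathbf R(p)}|\le(Cx^6)^{LT}q_{\mathbf R_*}$. Hence $e$ is holomorphic and, for some constant $C_1\ge1$,

$$|e(p)|\le\sqrt V\,|p+2|^{C_1T}\qquad(\operatorname{Re}p\ge-1/2). \tag{9}$$

Next, consider one complex Gaussian coordinate with complex precision $s$ and reference precision $0<t<2\operatorname{Re}s$. Its likelihood ratio has second absolute moment

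$$\frac{|s|^2}{t(2\operatorname{Re}s-t)}. \tag{10}$$

For $t=1$ this equals $1+|s-1|^2/(2\operatorname{Re}s-1)$. The Cauchy–Schwarz inequality under $\mathbf R=\mathbf I$ therefore gives, for a small constant $p_0$,

$$|e(p)|\le C\sqrt V\,e^{CT|p|^2}\qquad(|p|\le p_0). \tag{11}$$

### A.3. Forced bias at white noise

We claim that there is a finite list of curves, independent of $g$ and $T$, at least one of which satisfies

$$|e(0)|+|e'(0)|\ge c. \tag{12}$$

For a direction, take two configurations with different $\theta_k$. The mean of $g$ at $p=0$ is the same on both curves, so (12) follows.

For a power, we first show that, for fixed weights, $\mathbf I/L$ lies in the affine hull of $\{\mathbf G(\boldsymbol\theta):\boldsymbol\theta\in D\}$. Suppose that $\operatorname{tr}(\mathbf B\mathbf G)$ is constant on $D$ for a Hermitian $\mathbf B$. Varying one angle shows that the trigonometric polynomial $\mathbf a^{\rm H}\mathbf B\mathbf a$ is constant on an interval. It therefore equals its mean $\operatorname{tr}\mathbf B$ everywhere, and $\operatorname{tr}(\mathbf B\mathbf G)=\operatorname{tr}(\mathbf B\,\mathbf I/L)$. So no hyperplane contains all the $\mathbf G(\boldsymbol\theta)$ and misses $\mathbf I/L$.

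Thus $\sum_ic_i\mathbf G_i=\mathbf I/L$ for finitely many configurations, with $\sum_ic_i=1$. Moreover,

$$e'(0)=\ell(\mathbf R'(0))-\phi'(0),\qquad \ell(\boldsymbol\Delta)=T\,E_{\mathbf I}\big[g\operatorname{tr}\big(\boldsymbol\Delta(\hat{\mathbf R}-\mathbf I)\big)\big],$$

and $\ell$ is linear.

For unknown noise, $\mathbf R'(0)=(L\mathbf G-\mathbf I)/n$ and $\phi'(0)=1/(Kn)$. Hence $\sum_ic_ie_i'(0)=-1/(Kn)$.

For known noise, $\sum_ic_ie_i'(0)=\ell(\mathbf I/L)-\nu_k/L$. Since $K\ge2$, we can use two weight vectors with different $\nu_k$ and subtract. In both cases (12) follows.

### A.4. Propagation

Write $b=b(g,\rho)$. We may assume $b\le1$. Fix a curve satisfying (12).

Suppose first that $2p_1\le p_0$, so that $p_1\asymp\rho$. Apply the two-constants theorem in the disc $|p|<2p_1$, using (11) and the bound $|e|\le Cb$ on $[p_1,\sqrt2p_1]$. By scale invariance, the harmonic measure is at least $c$ on $|p|\le p_1/2$. Cauchy's estimate and (12) give

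$$c\le C\rho^{-1}\sqrt V\,e^{CT\rho^2}\,b^{c}.$$

This proves the theorem in the first case.

Otherwise $\rho\ge c$. Put $a=\min\{1/2,p_1\}$ and $u(p)=e(p)(p+2)^{-C_1T}$. Then $|u|\le\sqrt V$ on $\operatorname{Re}p>-a$, and $|u|\le b$ on $[p_1,\sqrt2p_1]$.

Consider the disc with diameter $[-a,p_1]$. By scaling, the harmonic measure of the segment is at least $c$ at its center. By Harnack's inequality in this disc, it is at least $c/p_1\ge c\rho^{-\gamma}$ on $|p|\le a/2$. The two-constants theorem, Cauchy's estimate and (12) now give

$$c\le C\,3^{C_1T}\sqrt V\,b^{c\rho^{-\gamma}}.$$

Hence $\log(1/b)\le C\rho^\gamma(T+\log V)$, which completes the proof. ∎

## Appendix B. Proofs of the lemmas

### B.1. Proof of Lemma 1

Weyl's integration formula shows that $\int\det(\mathbf I+\mathbf X^2)^{-t/2}d\mathbf X$ is finite for $t\ge2L$. The function $\det(\mathbf I+\mathbf X^2/t)^{-t/2}$ decreases in $t$. Rescaling therefore gives

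$$\int\det(\mathbf I+\mathbf X^2)^{-t/2}d\mathbf X\le Ct^{-L^2/2}\qquad(t\ge2L). \tag{13}$$

Let $H(\boldsymbol\Theta)=F(\boldsymbol\Theta^{-1})(\det\boldsymbol\Theta)^{-T}$. For Hermitian $\mathbf S$ and $\mathbf C\succ0$, put

$$k_F(\mathbf S)=c_L\int H(\mathbf C+j\mathbf X)\,e^{\operatorname{tr}((\mathbf C+j\mathbf X)\mathbf S)}d\mathbf X,$$

where $c_L$ is the Fourier inversion constant. By (2) and (13), the integral converges absolutely, with bounds locally uniform in $\mathbf C$. By Cauchy's theorem, it does not depend on $\mathbf C$. The substitution $\mathbf X\to\mathbf C^{1/2}\mathbf X\mathbf C^{1/2}$ gives

$$|k_F(\mathbf S)|\le CA\|\mathbf C^{-1}\|^d(\det\mathbf C)^{L-T}e^{\operatorname{tr}(\mathbf C\mathbf S)}.$$

If $\mathbf v^{\rm H}\mathbf S\mathbf v\le0$ for some $\mathbf v\ne0$, take $\mathbf C=\mathbf I+t\mathbf v\mathbf v^{\rm H}$ and let $t\to\infty$. This shows that $k_F(\mathbf S)=0$. If $\mathbf S\succ0$, the choice $\mathbf C=\mathbf S^{-1}$ shows that $k_F$ grows at most polynomially. Fourier inversion now yields

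$$\int_{\mathbf S\succ0}k_F(\mathbf S)\,e^{-\operatorname{tr}(\mathbf C\mathbf S)}d\mathbf S=H(\mathbf C).$$

Take $F=1$. By uniqueness of Laplace transforms, $k_1(\mathbf S)(\det\mathbf R)^{-T}e^{-\operatorname{tr}(\mathbf R^{-1}\mathbf S)}$ is the Wishart density of $\mathbf S=T\hat{\mathbf R}$. Therefore $k_F/k_1$ has mean $F(\mathbf R)$. Choosing $\mathbf C=\hat{\mathbf R}^{-1}$ identifies this ratio with (3) and shows that $z_T>0$.

By dominated convergence, $T^{L^2/2}z_T\to\int e^{-\operatorname{tr}\mathbf X^2/2}d\mathbf X$. Hence

$$|w_T(\mathbf X)|\le CT^{L^2/2}\det(\mathbf I+\mathbf X^2)^{-T/2}. \tag{14}$$

The bound on $|g_F|$ follows from (2), (13) and (14). ∎

### B.2. Proof of Lemma 2

(i) Put $\mathbf M=\mathbf N+(t+1)\mathbf I$, so that $\operatorname{Re}\mathbf M\succeq\mathbf I$. The function $\chi\tilde f\,e^{(t+1)\|\mathbf u\|^2}$ has fixed compact support and $C^{2K+2}$ norm at most $Ce^{Ct}$. Its Fourier transform therefore has $L^1$ norm at most $Ce^{Ct}$.

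For a frequency $\boldsymbol\xi\in\mathbb C^K$, set $\mathbf y=-\mathbf M_{11}^{-1}(\mathbf M_{12}-j\boldsymbol\xi)$. The Gaussian integral gives

$$\frac{\det\mathbf M_{11}}{\pi^K}\int e^{2j\operatorname{Re}(\boldsymbol\xi^{\rm H}\mathbf x)-\mathbf u(\mathbf x)^{\rm H}\mathbf M\mathbf u(\mathbf x)}d\mathbf x=e^{2j\operatorname{Re}(\boldsymbol\xi^{\rm H}\mathbf y)-\mathbf u(\mathbf y)^{\rm H}\mathbf M\mathbf u(\mathbf y)}.$$

The right side has modulus at most 1. Since $\|\mathbf M_{11}^{-1}\|\le1$, we also have $|\det\mathbf N_{11}/\det\mathbf M_{11}|\le(t+2)^K$. Integrating over $\boldsymbol\xi$ proves (i).

(ii) Here $\mathbf u(\mathbf x)^{\rm H}\mathbf N\mathbf u(\mathbf x)=(\mathbf x-\mathbf x_0)^{\rm H}\mathbf N_{11}(\mathbf x-\mathbf x_0)$, and $\mathbf N_{11}\succeq\Lambda\mathbf I/(1+\|\mathbf x_0\|^2)$. Thus

$$\Psi_f(\mathbf N)=E(\chi\tilde f)(\mathbf x_0+\mathbf z),\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf N_{11}^{-1}).$$

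The law of $\mathbf z$ is invariant under $\mathbf z\to e^{js}\mathbf z$. By the mean value property, the conditional expectation on $\{\|\mathbf z\|<\delta\}$ is exactly $\tilde f(\mathbf x_0)$. The complementary event has probability at most $Ce^{-c\Lambda}$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Second moment and bias

This part needs only $T\ge4L$. Expression (5) is holomorphic in $(\mathbf R,\lambda_1,\dots,\lambda_{K+1})$ and symmetric in the $\lambda_i$. It is therefore holomorphic on $\mathcal A$.

Let $\alpha=\alpha(\mathbf R)$. Then $|\arg\lambda_i|\le\alpha$, and the square root property gives $\alpha(\mathbf W_i)\le\alpha$.

Write $\mathbf W_i=\mathbf H^{1/2}(\mathbf I+j\mathbf X)\mathbf H^{1/2}$, with $\mathbf H\succ0$ and $\|\mathbf X\|\le\tan\alpha$. Then $\operatorname{Re}\mathbf W_i^{-1}\succeq\cos^2\!\alpha\,\mathbf H^{-1}$, so

$$\operatorname{Re}(\mathbf W_i+\mathbf W_i^{-1}-2\mathbf I)\succeq(2\cos\alpha-2)\mathbf I\succeq-\alpha^2\mathbf I. \tag{15}$$

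The same bound holds with $\mathbf R_1$ in place of $\mathbf W_i$.

For $0<v\le1$ we have $v(\cosh s-1)\ge\cosh(\sqrt v\,s)-1$, and so $Z(v\tau)\le v^{-1/2}Z(\tau)$. For $|\operatorname{Im}\zeta|\le\alpha$, this gives

$$|\eta(\zeta)|\le e^{2\tau(1-\cos\alpha)}\frac{Z(\tau\cos\alpha)}{Z(\tau)}\le e^{\tau\alpha^2}(\sec\alpha)^{1/2}.$$

Combining this with (15), Lemma 2(i) and (2), we obtain

$$|F_f|\le CJ^{C\tau+K/2}\le CJ^{T/4}$$

when $\varepsilon$ is small enough. Lemma 1 gives $|g_F|\le C\|\hat{\mathbf R}\|^d$, so $g\in\mathcal G(V_0)$.

Now let $\mathbf R\succ0$ be Hermitian. Suppose that $\mathbf R_1$ has eigenvalues $\lambda_1<\lambda_2\le\cdots$ and bottom eigenvector $\mathbf u(\mathbf x_0)$, with $\mathbf x_0$ within $\delta$ of $\mathbf x(D)$. Put

$$\kappa=\sqrt{\lambda_2/\lambda_1}+\sqrt{\lambda_1/\lambda_2}-2.$$

For real $\zeta\ge0$, superadditivity of $\cosh-1$ gives $\eta(\zeta)=1-\eta(-\zeta)\le e^{-2\tau(\cosh\zeta-1)}$. So the first bracket in (5) is $1+O(e^{-\tau\kappa})$, and the others are $O(e^{-\tau\kappa})$.

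All arguments of $\Psi_f$ in (5) are positive semidefinite, so their values are bounded by Lemma 2(i). The first argument satisfies Lemma 2(ii) with $\Lambda=\tau\kappa$. Hence

$$|F_f(\mathbf R)-\tilde f(\mathbf x_0)|\le Ce^{-cT\kappa}. \tag{16}$$

At a model point, let $\rho=\min_lP_l/\sigma^2$. Then $\lambda_1=\sigma^2$ and $\mathbf x_0=\mathbf x(\boldsymbol\theta)$. The truncated steering matrix has full column rank on the compact set $D$, so $\lambda_2/\lambda_1\ge1+c\rho$. Thus $\kappa\ge c\min\{\rho^2,\sqrt\rho\}$.

For (6), Lemma 2(ii) applies directly, with $\Lambda=\tau(\lambda_2-1)^2/\lambda_2\ge cT\min\{\rho^2,\rho\}$. Since $Eg_F=F(\mathbf R)$, this proves (7). The proof covers every target of the form $f(\boldsymbol\theta)$ or $\operatorname{tr}(\mathbf B(\boldsymbol\theta)\mathbf R)$ with $f$ and $\mathbf B$ real analytic.

### C.2. Efficiency

**Linearization.** Fix a model point $\mathbf R$. In this paragraph, constants may depend on it. For complex $\mathbf R'$ near $\mathbf R$, let $\mathbf u(\mathbf x_0(\mathbf R'))$ be the right eigenvector of $\mathbf R'_1$ that continues the bottom one. According to the target, define

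$$F_\infty(\mathbf R')=\tilde f(\mathbf x_0(\mathbf R'))\quad\text{or}\quad F_\infty(\mathbf R')=\operatorname{tr}\big(\tilde{\mathbf B}(\mathbf x_0(\mathbf R'))\mathbf R'\big).$$

This function is holomorphic, does not depend on $T$, and equals $\phi$ on the model.

By (16), $|F-F_\infty|\le Ce^{-cT}$ at Hermitian points near $\mathbf R$. On a complex ball, $|F-F_\infty|\le Ce^{CT}$. Apply the two-constants theorem on the discs $\{\mathbf R+\mathbf X_1+\zeta\mathbf X_2:|\zeta|<1\}$, with $\mathbf X_1,\mathbf X_2$ small and Hermitian. The harmonic measure of $(-1,1)$ tends to 1 as $\zeta\to0$. Hence $|F-F_\infty|\le Ce^{-cT}$ on a smaller complex ball.

Let $F_1$ be the affine Taylor polynomial of $F_\infty$ at $\mathbf R$. Using the growth bound of C.1 outside that ball, we get on all of $\mathcal A$

$$|F(\mathbf R')-F_1(\mathbf R')|\le C\big(\|\mathbf R'-\mathbf R\|^2+e^{-cT}\big)J(\mathbf R')^{T/4}.$$

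In (3) we have $\|\mathbf R'-\mathbf R\|\le\|\hat{\mathbf R}-\mathbf R\|+\|\hat{\mathbf R}\|\|\mathbf X\|$. By (14), $g_F-g_{F_1}$ therefore has $L^2$ norm $O(1/T)$. Completeness of the Wishart family gives $g_{F_1}=F_1(\hat{\mathbf R})$. Thus

$$g=\phi+\operatorname{tr}\big(\boldsymbol\Gamma(\hat{\mathbf R}-\mathbf R)\big)+O_{L^2}(1/T), \tag{17}$$

where $\boldsymbol\Gamma$ is the Hermitian gradient of $\operatorname{Re}F_\infty$. It depends continuously on the parameters.

**The tangent space.** The tangent space of the model is the real span of $\mathbf I$, the matrices $\mathbf a(\theta_k)\mathbf a(\theta_k)^{\rm H}$, and their derivatives in $\theta_k$. These $2K+1$ matrices are independent. Indeed, given a linear relation, evaluate its quadratic form at the zero-padded nulling vector. This shows that the coefficient of $\mathbf I$ vanishes. The lags $-K,\dots,K$ then give a confluent Vandermonde system, which forces the other coefficients to vanish.

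The tangent space depends only on $\boldsymbol\theta$. Let $Q_{\boldsymbol\theta}$ be the orthogonal projection onto its complement. This projection is real analytic in $\boldsymbol\theta$.

On the model, $Q_{\boldsymbol\theta}\mathbf R=0$. Differentiating gives $(\partial_{\theta_k}Q_{\boldsymbol\theta})\mathbf R=-Q_{\boldsymbol\theta}\partial_{\theta_k}\mathbf R=0$. Apply C.1 and (17) to the real coordinates of $Q_{\boldsymbol\theta}\mathbf R$. We obtain a Hermitian statistic $\hat{\mathbf D}$ with

$$\|E\hat{\mathbf D}\|\le Cr_0e^{-cTh},\qquad E\|\hat{\mathbf D}\|^2\le Cr_0^2,\qquad \hat{\mathbf D}=Q_{\boldsymbol\theta}(\hat{\mathbf R}-\mathbf R)+O_{L^2}(1/T).$$

Here $h$ is evaluated as in (7). The first two bounds are uniform in the parameters.

**The correction.** Let $\mathcal I_{il}=\operatorname{tr}(\mathbf R^{-1}\partial_i\mathbf R\,\mathbf R^{-1}\partial_l\mathbf R)$ be the Fisher information per snapshot, and put

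$$\boldsymbol\Gamma_*=\sum_{i,l}\partial_i\phi\,(\mathcal I^{-1})_{il}\,\mathbf R^{-1}\partial_l\mathbf R\,\mathbf R^{-1}.$$

The variance of $\operatorname{tr}(\boldsymbol\Gamma_*\hat{\mathbf R})$ equals the CRLB. Also $\operatorname{tr}(\boldsymbol\Gamma_*\partial_i\mathbf R)=\partial_i\phi=\operatorname{tr}(\boldsymbol\Gamma\partial_i\mathbf R)$. Hence $Q_{\boldsymbol\theta}(\boldsymbol\Gamma-\boldsymbol\Gamma_*)=\boldsymbol\Gamma-\boldsymbol\Gamma_*$.

The map from parameters to $\mathbf R$ is injective. So there is a continuous Hermitian-valued function $\boldsymbol\Xi$, compactly supported in the positive definite cone, that equals $\boldsymbol\Gamma-\boldsymbol\Gamma_*$ on the image of $\mathcal K$.

Reserve $\lfloor\sqrt T\rfloor+2\le T/2$ snapshots, with sample covariance $\hat{\mathbf R}_0$. Compute $g$ and $\hat{\mathbf D}$ from the remaining snapshots, and output

$$g'=g-\operatorname{tr}\big(\boldsymbol\Xi(\hat{\mathbf R}_0)\hat{\mathbf D}\big).$$

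We have $\|\boldsymbol\Xi(\hat{\mathbf R}_0)\|\le C\min\{1,1/(\hat{\mathbf R}_0)_{11}\}$. The inverse moments of the gamma distribution give $E[r_0^2/(\hat{\mathbf R}_0)_{11}^2]\le9/2$. By independence, $g'$ keeps the second moment bound and (7), with new constants.

At a point of $\mathcal K$, $\boldsymbol\Xi(\hat{\mathbf R}_0)\to\boldsymbol\Gamma-\boldsymbol\Gamma_*$ in $L^2$. Therefore

$$g'-\phi=\operatorname{tr}\big(\boldsymbol\Gamma_*(\hat{\mathbf R}-\mathbf R)\big)+o_{L^2}(T^{-1/2}),$$

which proves efficiency. ∎

## Appendix D. Proof of Theorem 3

### D.1. Converse

For $K=1$, the inverse of (8) has the eigenvalue $s_1=1/(1+p)$ once and $s_2=1+p/n$ with multiplicity $n$. Fix $0<a\le1/4$ and let $\operatorname{Re}p=-a$.

Use the reference precisions $t_2=\operatorname{Re}s_2$ and $t_1=\min\{\operatorname{Re}s_1,t_2\}$. They define a model point with $P_1\ge0$ and $r_0\le C|1+p|^2$. Since $t_1/\operatorname{Re}s_1\ge1-2a$, we have

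$$t_1(2\operatorname{Re}s_1-t_1)\ge(1-4a^2)(\operatorname{Re}s_1)^2.$$

Put $u(p)=e(p)(1+p)^{-T-2}(1+p/n)^{-nT}$. By (10) and Cauchy–Schwarz, on the line $\operatorname{Re}p=-a$,

$$|u|\le M:=C\sqrt{V_T}\,(1-4a^2)^{-T/2}(1-a)^{-T}(1-a/n)^{-nT}.$$

By (9), $u$ grows at most polynomially in the half-plane $\operatorname{Re}p\ge-a$.

Suppose that $\beta(g)>\kappa T\sqrt{nL}$ for a fixed $\kappa>2$. On the curve, the SNR is at least $p^2/(nL)$. So $u(p)e^{\kappa T(p+a)}$ is bounded on the real ray $p\ge-a$.

This function has at most exponential growth and is bounded by $M$ on the line. Phragmén–Lindelöf in each of the two quadrants shows that it is bounded. A second application, in the half-plane, shows that it is bounded by $M$.

For large $T$, Cauchy's estimate on $|p|=1/T$ and (12) now give

$$c\le C_\kappa\,T\,M\,e^{-\kappa Ta}.$$

But $T^{-1}\log M=2a+O(a^2)+o(1)$. For small $a$, this is a contradiction once $T$ is large. Hence the upper limit in the theorem is at most $2\sqrt{nL}$.

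### D.2. Construction

Put $m=T-2L\ge1$ and $k(x)=xe^{1-x}$. For $v=v_1v_2$ with $\operatorname{Re}v_1,\operatorname{Re}v_2>0$, define

$$B(v)=\int_0^\infty k(tv_1)^m\,k(v_2/t)^{nm}\,\frac{dt}{t}.$$

By rotation of the contour, this depends only on $v$. It is holomorphic on $\mathbb C\setminus(-\infty,0]$.

We have $|k(x)|=k(\operatorname{Re}x)\sec(\arg x)$, $0\le k\le1$ on the positive axis, and $\int_0^\infty k(t)\,dt/t=e$. Therefore

$$|B(v)|\le e\,\sec^m(\arg v_1)\sec^{nm}(\arg v_2). \tag{18}$$

Restricting the integral to $|t-1|\le1/T$ gives $B(1)\ge c/T$. For fixed $m$, Laplace's method gives

$$\log B(v)=-2m\sqrt{nv}+O(\log v)\qquad(v\to+\infty). \tag{19}$$

The function $\psi(v)=(\sqrt v-1)/(\sqrt v+1)$ maps the slit plane conformally onto the unit disc, with $\psi(1)=0$. Let $\Pi$ be the Taylor polynomial of $1/B$ of degree $n-1$ in the variable $\psi$.

By (18), $|B|\le C$ on $|\psi|\le c/T$. Cauchy's estimates and the lower bound on $B(1)$ show that the coefficients of $\Pi$ are at most $T^C$. The function

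$$H(v)=\frac{1-\Pi(\psi(v))B(v)}{\psi(v)^n}$$

is holomorphic on the slit plane. It satisfies (18) with $T^C$ in place of $e$. This is immediate where $|\psi|\ge c/T$, and follows from the maximum principle elsewhere.

For $\mathbf R\in\mathcal A$ with eigenvalues $\lambda_1,\dots,\lambda_L$, put $\mu_i=\exp\big(n^{-1}\sum_{l\ne i}\log\lambda_l\big)$ and

$$F(\mathbf R)=\frac1L\sum_{i=1}^L(\lambda_i-\mu_i)\,H(\lambda_i/\mu_i)\prod_{l\ne i}\psi(\lambda_i/\lambda_l).$$

By symmetry in the eigenvalues, $F$ is holomorphic. Convexity of $\log\sec$ gives

$$\sec^n(\arg\mu_i)\le\prod_{l\ne i}\sec(\arg\lambda_l).$$

Schur triangularization and Hadamard's inequality give $\det\operatorname{Re}\mathbf R\le\prod_l\operatorname{Re}\lambda_l$, so $\prod_l\sec(\arg\lambda_l)\le J(\mathbf R)$. Hence $|F|\le T^C\|\mathbf R\|J^m$. By Lemma 1, $g=\operatorname{Re}g_F$ belongs to $\mathcal G(T^{C_L})$.

At a model point, one eigenvalue is $\sigma^2v$ with $v=1+LP_1/\sigma^2$, and the other $n\ge2$ eigenvalues equal $\sigma^2$. Each term of $F$ belonging to a noise eigenvalue contains the factor $\psi(1)=0$. The remaining term gives

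$$Eg=P_1\big(1-\Pi(\psi(v))B(v)\big).$$

By (19), $\beta(g)\ge2(T-2L)\sqrt{L(L-1)}$. This matches the converse. ∎
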